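# The Price of Fixed Split Points in Split Federated Learning over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), each device computes the first layers of a deep neural network (DNN) and uploads the result over a shared wireless band. Computing latencies are random, yet split points are usually chosen before the computation starts. In this paper, we determine how much latency this commitment can cost and how much flexibility recovers the loss. For $K$ heterogeneous devices with shifted exponential latencies, adapting only the bandwidth or only the split points gains at most a constant factor. Adapting both can gain a factor $(1+o(1))\ln K/\ln\ln K$, and no more. If each device may choose among a fixed number $m$ of prepared split points, the worst-case loss against a clairvoyant scheduler is $(1+o(1))(m\ln K/\ln\ln K)^{1/m}$. Both formulas are cases of one sharp law, which also accounts for the output sizes of the DNN and for how often a device may leave its default split point. A causal policy with a single deadline attains this law. For Pareto latencies, the loss becomes a power of $K$, whose exponent we determine.

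## I. Introduction

### A. Background

Resource-limited devices often cannot train a whole DNN. SFL [2] lets them train its front layers in parallel while a server handles the rest. The split point sets a trade-off: a deeper one takes longer to reach but usually leaves less data to upload.

Xu, Li, Liu, Ling and Wen [1] study this trade-off with random computing latencies. They choose individual split points and bandwidth shares to minimize the expected latency of the slowest device. They first derive a stopping rule by which a device could pick its split point during the forward pass. Because changing split points is inconvenient for training, they then replace the rule by its most likely outcome.

This raises a question. *How much is lost by freezing the split points, and how little of the freezing must be undone to recover the loss?*

### B. Related Works

The stopping formulation appears for single-device inference in Yan, Bi and Zhang [3]. Algorithms with guarantees for resource optimization and makespan scheduling in split learning are given in [4], [5]. Recent controllers change split points between rounds or steps [6]–[8], and Zhao et al. [7] prove convergence when layers migrate between the devices and the server. These controllers choose the split point of a step before that step is computed, so they track observed conditions but do not react to the step's own fluctuation.

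Intervening on the few tasks that miss a deadline is a known way to mitigate stragglers, for example by replication or relaunch [9], [10]. Our policy uses this idea, with a larger upload as the intervention.

Preparing a few options and choosing among them later is called finite adaptability in optimization [11]. The closest scheduling model we know is that of Alemán Espinosa et al. [12], where machines are reserved for each job before its size is revealed. Other limits on adaptivity are studied in [13]. For load balancing on $M$ machines, an adaptivity gap of $\Omega(\log M/\log\log M)$ is known [14]. That gap comes from imbalance among many machines, whereas SFL has a single shared band. We borrow from this literature the technique of truncating loads at the target makespan [15].

To our knowledge, the ratio between fixed and adaptive splitting in SFL has not been bounded before.

### C. Contributions

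- We show that the two variables of [1] are complements. Adapting either one alone gains a bounded factor, while the gain from adapting both is unbounded.
- We find the worst-case loss from limited flexibility, including its leading constant. The result is uniform in the number of devices, the number of prepared split points, the switching probability and the output-size ratio of the DNN.
- We give a causal policy that attains this bound and tolerates migration overhead. The matching lower bound holds even for clairvoyant policies.
- We extend the law, up to constants, to general latency distributions, including heavy-tailed ones.

### D. Organization

Section II states the model and the problem. Section III presents the policy and the main theorems. Section IV gives a numerical example, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

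We use the one-iteration latency model of [1], in which server computation and downlink transmission take no time.

### A. Computing Model

There are $K$ devices and $L$ permitted split points. Any cap on the depth imposed for accuracy is included in $L$. Let $T_{k,\ell}$ be the time at which device $k$ would complete the first $\ell$ layers. It is shifted exponential:

$$T_{k,\ell}\overset{d}{=}c_\ell\,(a_k+X/\epsilon_k),\qquad X\sim\mathrm{Exp}(1).\tag{1}$$

Here $0<c_1\le\dots\le c_L$ are cumulative workloads, and $a_k\ge0$ and $\epsilon_k>0$ describe the device. Equation (1) specifies only marginal distributions, so we add the following.

**Assumption 1.** *The vectors $(T_{k,1},\dots,T_{k,L})$ are independent across devices, and $T_{k,1}\le\dots\le T_{k,L}$.*

The dependence among the layers of one device is otherwise arbitrary. One example is the *common-speed case*, where a single variable $X_k$ is used in (1) for all layers of device $k$.

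### B. Communication Model

Let $D_\ell>0$ be the output size at split point $\ell$. A point whose output is no smaller than that of an earlier point is never useful. We discard such points and assume $D_1>\dots>D_L$. With the whole band $W$, the upload of device $k$ takes time

$$d_{k,\ell}=\frac{D_\ell}{W\log_2(1+\mathrm{SNR}_k)}.$$

As in [1], the rate is proportional to the bandwidth share.

A *schedule* consists of split points $\ell_k$ and shares $b_k(u)\ge0$ with $\sum_k b_k(u)\le1$ at each time $u$. Its latency $\tau$ is the first time at which $\int_{T_{k,\ell_k}}^{\tau}b_k(u)\,du\ge d_{k,\ell_k}$ for every $k$. We call $\sum_k d_{k,\ell_k}$ its *load*. Every schedule satisfies

$$\tau\ge\max\Big\{\max_kT_{k,\ell_k},\ \sum_kd_{k,\ell_k}\Big\}.\tag{2}$$

Conversely, if all chosen outputs are ready at time $\sigma$, then shares proportional to $d_{k,\ell_k}$ give

$$\tau\le\sigma+\sum_kd_{k,\ell_k}.\tag{3}$$

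### C. Problem Formulation

Problem P1 of [1] uses fixed split points and constant shares. Its value is

$$V_{\rm fix}=\min_{\{\ell_k\},\{b_k\}}\mathbb E\max_k\{T_{k,\ell_k}+d_{k,\ell_k}/b_k\}.$$

At the other extreme, let $\tau^*$ be the least latency of any schedule when all $T_{k,\ell}$ are known in advance, and put $\mathrm{OPT}=\mathbb E\tau^*$.

To interpolate, define an *$(m,\delta)$-policy* as a rule for choosing a schedule subject to three conditions:

- Before the iteration, each device is given a *menu* of at most $m$ split points, one of which is its *default*.
- Each device uses a point from its menu.
- Each device uses a non-default point with probability at most $\delta$.

The policy may otherwise be randomized and clairvoyant. Let $V_{m,\delta}$ be the infimum of the expected latency over these policies. Our problem is to determine

$$G(K,\rho,m,\delta)=\sup\frac{V_{m,\delta}}{\mathrm{OPT}},$$

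where the supremum is over all systems with $K$ devices and $D_1/D_L\le\rho$.

## III. Proposed Solution

We first treat each variable separately. We then construct a policy that adapts both and show that its guarantee is optimal.

### A. Adapting One Variable

With fixed split points and clairvoyant bandwidth allocation, the best expected latency is $V_{\rm bw}=V_{1,0}$. With constant shares and clairvoyant splitting, it is

$$V_{\rm sp}=\inf_{\{b_k\}}\mathbb E\max_k\min_\ell\{T_{k,\ell}+d_{k,\ell}/b_k\}.$$

**Theorem 1.**

*(a) $V_{\rm fix}\le2V_{\rm bw}$, and the constant 2 is best possible.*

*(b) $V_{\rm fix}\le V_{\rm sp}/(1-\ln2)<3.26\,V_{\rm sp}$. In the common-speed case, $V_{\rm fix}\le2V_{\rm sp}$.*

*Proof.* See Appendix B.

Thus no stopping rule with constant shares can improve on $V_{\rm fix}$ by more than a constant factor. A slow device that stops early has more data to send, and it needs bandwidth from the other devices to send it quickly.

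### B. Menu Construction

Fix a target time $t>0$ and define

$$f_k=\min\{\ell:d_{k,\ell}\le t\},\qquad Z_k=\min\big(\{t\}\cup\{d_{k,\ell}:T_{k,\ell}\le t\}\big),\qquad \mu_k=\mathbb EZ_k.$$

So $f_k$ is the shallowest point whose upload fits within $t$, and $Z_k$ is the smallest load that device $k$ can offer at time $t$, truncated at $t$. For $p\in(0,1)$, call $t$ *$p$-admissible* if every $f_k$ exists and

$$\prod_k\mathbb P(T_{k,f_k}\le t)\ge p,\qquad \sum_k\mu_k\le2\Big(1+\ln\frac1p\Big)t.\tag{4}$$

For admissible $t$ and $y\ge1$, let

$$\ell_k(y)=\min\{\ell:d_{k,\ell}\le\min(t,y\mu_k)\}.\tag{5}$$

**Lemma 1.** *Under Assumption 1, for arbitrary marginal distributions:*

*(a) Every $t\ge\mathrm{OPT}/(1-p)$ is $p$-admissible.*

*(b) The point $\ell_k(y)$ exists, is nonincreasing in $y$, is at least $f_k$, and equals $f_k$ when $y\ge\rho$. If $\ell_k(y)>f_k$, then $\mathbb P(T_{k,\ell_k(y)}>t)\le1/y$.*

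*Proof.* See Appendix C.

### C. Deadline Policy and Complexity

Under (1), waiting until time $gt$ reduces a miss probability of $1/y$ to at most $y^{-g}$. The devices that miss this deadline can therefore afford a fallback load of $y^g\mu_k$. This suggests doubly exponential load levels.

> **Algorithm 1: Deadline splitting**
>
> **Input:** a $p$-admissible $t$, menu size $m$, and parameters $x,g,s$.
>
> 1. Set $x_j=xg^{j-1}$. Give device $k$ the menu $\ell_{k,j}=\ell_k(e^{x_j})$, $j=1,\dots,m$, with default $\ell_{k,1}$.
> 2. Each device computes toward its default and keeps the output of its deepest completed menu point.
> 3. Wait until $\sigma=\max\{st,\ \max_kT_{k,\ell_{k,m}}\}$.
> 4. Each device uploads the output it holds, with shares proportional to the loads.

Leaving the default may require uploading layer parameters as well as activations. To cover this, the next theorem allows every non-default load to be multiplied by a factor of up to $\Lambda\ge1$. The basic model has $\Lambda=1$.

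**Theorem 2.** *Let $x\ge1$, $g\ge2$ and $s=g+1+(\ln\Lambda)/x$. Suppose that*

$$xg^m\ge\ln K\qquad\text{or}\qquad xg^{m-1}\ge\ln\rho.\tag{6}$$

*Then each device leaves its default with probability at most $e^{-gx}$, and Algorithm 1 satisfies*

$$\mathbb E\tau\le t\Big[s+\frac1p+2\Big(1+\ln\frac1p\Big)(e^x+1)\Big].\tag{7}$$

*For $m=1$, the bound also holds with fixed split points and constant shares.*

*Proof.* See Appendix D.

The events $\{T_{k,\ell}\le t\}$ are nested in $\ell$, so $\mu_k$ depends only on the marginals (1). Testing (4) takes $O(KL)$ operations. Both $f_k$ and $Z_k/t$ are nonincreasing in $t$, so admissibility is monotone and its threshold can be located by bisection. Building the menus takes $O(K(L+m))$ further operations. During the iteration, the server needs only completion notices.

### D. Optimality

For an integer $j\ge0$ and $N\ge1$, let $\gamma_j(N)$ be the solution $\gamma\ge1$ of

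$$\gamma^{\,j}\ln\gamma=\ln N,$$

and set $\gamma_j(\infty)=\infty$. In particular, $\gamma_0(N)=N$. Define

$$\Gamma=\max\Big\{\min\{\gamma_m(K),\gamma_{m-1}(\rho)\},\ \min\{\gamma_1(K),\rho,\gamma_1(1/\delta)\}\Big\}.\tag{8}$$

The first term is the cost of a short menu, and the second is the cost of switching rarely.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $K,m\ge1$, $\rho\in[1,\infty]$ and $\delta\in[0,1]$, we have $1\le G\le C\Gamma$, and*

$$\Big|\frac{G(K,\rho,m,\delta)}{\Gamma}-1\Big|\le C\,\frac{\ln\ln\Gamma}{\ln\Gamma}\qquad\text{whenever }\Gamma\ge8.$$

*The upper bound is attained by a causal policy, and for $m=1$ by a feasible solution of P1. The lower bound holds for identical common-speed devices. It also holds for any prescribed value of $\kappa=a_k\epsilon_k$, with $C$ then depending on $\kappa$.*

*Proof.* See Appendix E.

The theorem has four consequences.

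1. **Frozen split points.** The supremum of $V_{\rm fix}/\mathrm{OPT}$ is $(1+o(1))\ln K/\ln\ln K$. On the extremal systems, a causal schedule with two split points already achieves this gain. The same loss applies to any controller that picks split points before each iteration, when computing latencies are independent across iterations.

2. **Short menus.** For fixed $m$, as $K\to\infty$,
$$G(K,\infty,m,1)=(1+o(1))\Big(\frac{m\ln K}{\ln\ln K}\Big)^{1/m}.$$
More generally, $\Theta(\log\log\min\{K,\rho\})$ points per device are necessary and sufficient for a bounded worst-case loss.

3. **Bounded output ratio.** As $\rho\to\infty$, the worst loss over all $K$ is $(1+o(1))\rho$ with one split point. With two, it is only $(1+o(1))\ln\rho/\ln\ln\rho$.

4. **Rare switching.** With unrestricted menus, the worst loss over all $K$ and $\rho$ is $(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$ as $\delta\to0$.

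The upper bound keeps its leading constant under migration overhead whenever $\ln\Lambda=o(\Gamma\ln\Gamma)$, even though the benchmark $\mathrm{OPT}$ pays no overhead.

### E. Other Latency Distributions

Keep Assumption 1, but replace (1) by $T_{k,\ell}\overset d=c_\ell a_kX$ with $a_k>0$. Let $X>0$ have a continuous distribution whose support is an unbounded interval. For $n>1$, define $U(n)$ by $\mathbb P(X>U(n))=1/n$. Assume that, for some constant $A$,

$$\mathbb E[X\mid X>u]\le Au\qquad\text{for all }u\ge U(2).\tag{9}$$

**Theorem 4.** *For $\gamma\ge2$, define $n_0=1$ and $U(n_j)=\gamma\,U(\gamma n_{j-1})$ for $j=1,\dots,m$. If $n_m=K$, then $G(K,\infty,m,1)=\Theta(\gamma)$, with constants depending only on $m$ and $A$.*

*Proof.* See Appendix F.

By continuity, such a $\gamma$ exists for all large $K$. For a Pareto law $\mathbb P(X>u)=u^{-\alpha}$ with $\alpha>1$, the recursion is $n_j=\gamma^{\alpha+1}n_{j-1}$. Hence

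$$G(K,\infty,m,1)=\Theta\big(K^{1/(m(\alpha+1))}\big).$$

## IV. Numerical Results

A closed-form example indicates the size of the effect at finite $K$. Take an even number of identical devices and two split points, in the limit $c_1,D_2\to0$. Reaching the deep point takes time $\kappa+X_k$. The shallow point has load $w/K$, where $w=2(\kappa+H_{K/2})$ and $H_n$ is the $n$th harmonic number.

Any fixed choice puts at least half the devices at one of the two points. By (2), $V_{\rm fix}\ge V_{\rm bw}\ge\kappa+H_{K/2}$. A deadline at $\kappa+\ln w$ leaves expected load 1, so its expected latency is $\kappa+\ln w+1$. The resulting speedup is at least the following.

| | $K=10^2$ | $K=10^3$ | $K=10^4$ |
|---|---|---|---|
| $\kappa=0$ | 1.40 | 1.88 | 2.33 |
| $\kappa=2$, as in [1] | 1.16 | 1.49 | 1.81 |

As Theorem 3 predicts, the gain grows slowly under exponential tails.

## V. Conclusion

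We determined the worst-case latency cost of restricting split points in wireless SFL. A gain beyond a constant factor requires adapting the split points and the bandwidth together. One fallback point per device reduces the loss to the order of its square root, and doubly logarithmically many points make it bounded.

These results concern the latency of one iteration, in the worst case over layer profiles, with rates linear in the bandwidth share. We have not analyzed accuracy under switching, and we do not claim that the constants in Theorem 1(b) are tight.

## Appendix

### A. Two Tail Estimates

A shifted exponential variable $Y$ has $\mathbb P(Y>t)=e^{-(t-a)^+/\beta}$ with $a\ge0$ and $\beta>0$. For $u\ge1$ we have $(ut-a)^+\ge u(t-a)^+$, so

$$\mathbb P(Y>ut)\le\mathbb P(Y>t)^u.\tag{10}$$

This is the standard increasing-failure-rate-average property [16].

Now let $Y_1,\dots,Y_K$ be independent shifted exponentials with $\mathbb P(\max_kY_k\le t)\ge p>0$, and put $q_k=\mathbb P(Y_k>t)$. By (10),

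$$\mathbb E(Y_k-t)^+\le t\int_1^\infty q_k^u\,du=\frac{tq_k}{\ln(1/q_k)}\le\frac{tq_k}{1-q_k}.$$

Therefore

$$\mathbb E\max\{t,\max_kY_k\}\le t\Big(1+\sum_k\frac{q_k}{1-q_k}\Big)\le t\prod_k\frac1{1-q_k}\le\frac tp.\tag{11}$$

### B. Proof of Theorem 1

*1) Part (a).* For fixed split points, the shares in (3) are deterministic and can be used from time 0. Taking $\sigma=\max_kT_{k,\ell_k}$ and comparing with (2) gives the factor 2.

For tightness, take $K\ge3$, $L=1$, $T_{k,1}\sim\mathrm{Exp}(1)$ and $d_{k,1}=(\ln K)/K$. The objective of P1 is convex and symmetric in the shares. Equal shares are therefore optimal, and $V_{\rm fix}=H_K+\ln K$.

An adaptive schedule serves the devices that are ready by $\theta=\ln\ln K$ during $[\theta,\theta+\ln K]$. The other devices have expected total load 1. They start uploading at $\max\{\theta+\ln K,\max_kT_{k,1}\}$, whose mean is at most $\theta+\ln K+1/\ln K$. Thus $V_{\rm bw}\le\ln K+\ln\ln K+2$, and the ratio tends to 2.

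*2) Part (b).* Fix positive shares. Write $V=V_{\rm fix}$ and $M=\max_k\min_\ell\{T_{k,\ell}+d_{k,\ell}/b_k\}$. Consider any $t$ with $p=\mathbb P(M\le t)>0$.

Let $\ell_k$ be the shallowest point with $d_{k,\ell_k}/b_k\le t$. The event $M\le t$ implies $\max_kT_{k,\ell_k}\le t$. By (11), $V\le t/p+t$. Hence $\mathbb P(M\le t)\le t/(V-t)$ for $t<V$, and

$$\mathbb EM\ge\int_0^{V/2}\Big(1-\frac t{V-t}\Big)dt=(1-\ln2)V.$$

In the common-speed case, each event $\{T_{k,\ell}+d_{k,\ell}/b_k\le t\}$ has the form $\{X_k\le\text{constant}\}$. Choose $\ell_k$ to give the largest of these events. The variables $Y_k=T_{k,\ell_k}+d_{k,\ell_k}/b_k$ then satisfy $\mathbb P(\max_kY_k\le t)=p$, so (11) gives $V\le t/p$. Therefore $\mathbb EM\ge\int_0^V(1-t/V)\,dt=V/2$. ∎

### C. Proof of Lemma 1

*1) Part (a).* Markov's inequality gives $\mathbb P(\tau^*\le t)\ge p$. On this event, (2) shows that every $f_k$ exists, that $T_{k,f_k}\le t$ for all $k$, and that $\sum_kZ_k\le t$. Independence gives the first condition in (4).

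The variables $Z_k/t$ are independent and lie in $[0,1]$, where $e^{-z}\le1-z/2$. Hence

$$p\le\mathbb P\Big(\sum_kZ_k\le t\Big)\le e\prod_k\mathbb Ee^{-Z_k/t}\le\exp\Big(1-\frac1{2t}\sum_k\mu_k\Big).$$

This is the second condition.

*2) Part (b).* Since $d_{k,L}\le t$, we have $Z_k\ge d_{k,L}$ and so $\mu_k\ge d_{k,L}$. Thus $\ell=L$ qualifies in (5). Monotonicity in $y$ and the inequality $\ell_k(y)\ge f_k$ follow from the definition. If $y\ge\rho$, then $y\mu_k\ge d_{k,1}$, so $\ell_k(y)=f_k$.

Suppose $\ell=\ell_k(y)>f_k$. Then $d_{k,\ell-1}\le t$, and minimality in (5) forces $d_{k,\ell-1}>y\mu_k$. If $T_{k,\ell}>t$, no point at depth $\ell$ or greater is complete at time $t$. In that case $Z_k\ge d_{k,\ell-1}>y\mu_k$. By Markov's inequality, this has probability at most $1/y$. ∎

### D. Proof of Theorem 2

By Lemma 1(b) and (10),

$$\ell_{k,j}>f_k\quad\Longrightarrow\quad\mathbb P(T_{k,\ell_{k,j}}>ut)\le e^{-ux_j}\ \text{ for all }u\ge1.\tag{12}$$

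*1) Waiting time.* Since $s\ge1$,

$$\sigma\le st+\big(\max_kT_{k,f_k}-t\big)^++\sum_{k:\ \ell_{k,m}>f_k}(T_{k,\ell_{k,m}}-st)^+.$$

By (4) and (11), the middle term has mean at most $t/p-t$. If $x_m\ge\ln\rho$, the last sum is empty. Otherwise (6) gives $sx_m\ge gx_m\ge\ln K$, and (12) bounds the mean of the sum by $Kte^{-sx_m}/x_m\le t$. In both cases,

$$\mathbb E\sigma\le t(s+1/p).$$

*2) Load.* Let $J_k$ be the least $j$ with $T_{k,\ell_{k,j}}\le\sigma$. It exists by the definition of $\sigma$, and device $k$ uploads at point $\ell_{k,J_k}$.

If $J_k>j$, then $T_{k,\ell_{k,j}}>st$ and $\ell_{k,j}>\ell_{k,m}\ge f_k$. So (12) gives $\mathbb P(J_k>j)\le e^{-sx_j}$. The case $j=1$ proves the bound on switching.

By (5), $d_{k,\ell_{k,j}}\le\mu_ke^{x_j}$. Also, $sx_j\ge x_{j+1}+x_j+\ln\Lambda$ and $x_j\ge j$. The expected load of device $k$ is therefore at most

$$\mu_k\Big(e^x+\Lambda\sum_{j=1}^{m-1}e^{x_{j+1}-sx_j}\Big)\le\mu_k\Big(e^x+\sum_{j\ge1}e^{-j}\Big)\le\mu_k(e^x+1).$$

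Summing over $k$ and applying (3) and (4) proves (7). When $m=1$, the split points and shares are deterministic, and using those shares from time 0 cannot increase the latency. ∎

### E. Proof of Theorem 3

*1) Upper bound.* Clearly $G\ge1$. Let $\gamma=\max\{\Gamma,e^4\}$.

If $\gamma\ge\rho$, fix every split point at 1. By (2) and (3),

$$V_{\rm fix}\le\mathbb E\max_kT_{k,1}+\rho\sum_kd_{k,L}\le(1+\gamma)\,\mathrm{OPT}.$$

Now assume $\gamma<\rho$, and set

$$x=\ln\gamma-2\ln\ln\gamma,\qquad g=\frac{\gamma\ln\gamma}x,\qquad p=\frac1{\ln\gamma},\qquad t=\frac{\mathrm{OPT}}{1-p}.$$

Then $x\ge1$, $g\ge\gamma$, and $xg^i\ge\gamma^i\ln\gamma$ for every integer $i\ge1$. There are two cases.

- If $\gamma\ge\gamma_1(K)$, apply Theorem 2 with menu size 1. Condition (6) holds and no device switches.
- If $\gamma<\gamma_1(K)$, then (8) implies $m\ge2$ and $\gamma\ge\gamma_1(1/\delta)$. It also implies $\gamma\ge\gamma_m(K)$ or $\gamma\ge\gamma_{m-1}(\rho)$. So (6) holds with menu size $m$, and the switching probability is at most $e^{-gx}=\gamma^{-\gamma}\le\delta$.

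We have $e^x=\gamma/\ln^2\gamma$ and $g=\gamma(1+O(\ln\ln\gamma/\ln\gamma))$. In both cases, (7) with $\Lambda=1$ gives

$$\mathbb E\tau\le\gamma\Big(1+O\Big(\frac{\ln\ln\gamma}{\ln\gamma}\Big)\Big)\mathrm{OPT}.$$

This proves both upper bounds. Migration overhead adds $O(\ln\Lambda/\ln\gamma)$ to the ratio.

*2) A family of systems.* Let $\gamma\ge8$ and an integer $n\ge1$ satisfy $\gamma\le\min\{\gamma_n(K),\gamma_{n-1}(\rho)\}$. Put

$$h_j=\gamma^j\ln\gamma\quad(0\le j<n),\qquad h_n=\ln K.$$

Then $h_j\ge\gamma h_{j-1}$ for $1\le j\le n$.

The system $I(\gamma,n)$ has $K$ identical devices and $n+1$ split points. We index the points from the deepest, $j=0$, to the shallowest, $j=n$. With independent $X_k\sim\mathrm{Exp}(1)$, their computing times and loads are

$$T_k^{(j)}=\frac{\kappa+X_k}{h_j},\qquad d^{(0)}=\frac1K,\qquad d^{(j)}=\frac{e^{h_{j-1}}}K\quad(1\le j\le n).$$

The output-size ratio is $e^{h_{n-1}}\le\rho$, and

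$$e^{-uh_j}\le\mathbb P(T_k^{(j)}>u)\le e^{\kappa-uh_j}\qquad(u\ge0).\tag{13}$$

*3) A fast schedule using all points.* Let $\theta=(\kappa+\ln\ln\gamma)/\ln\gamma$ and $r_j=e^{\kappa-\theta h_j}$. Since $h_j\ge\gamma^j\ln\gamma$,

$$r_j\le(\ln\gamma)^{-\gamma^j}\le(\ln\gamma)^{-(j+1)}.$$

Devices with $T_k^{(0)}\le\theta$ upload at point 0 during $[\theta,1+\theta]$, each with share $1/K$. At time $\sigma=\max\{1+\theta,\max_kT_k^{(n)}\}$, the others upload their deepest completed outputs. This schedule is causal.

By (13), $\mathbb E\sigma\le1+\theta+r_n/h_n\le1+\theta+r_n$. The load of the second phase is at most

$$\frac1K\sum_k\Big(\mathbf 1\{T_k^{(0)}>\theta\}+\sum_{j=0}^{n-1}e^{h_j}\,\mathbf 1\{T_k^{(j)}>1+\theta\}\Big),$$

whose mean is at most $r_0+\sum_{j<n}r_j$. Since $\ln\gamma\ge2$, we obtain

$$\mathrm{OPT}\le1+\theta+r_0+\sum_{j=0}^nr_j\le1+\frac{\kappa+3+\ln\ln\gamma}{\ln\gamma}.\tag{14}$$

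*4) Short menus are slow.* Take $n=m$. Put $\eta=3/\gamma$ and $z=(1-\eta)\gamma=\gamma-3$. Fix any menus of size at most $m$, and let $N_j$ be the number of devices whose menu omits point $j$. Every menu omits a point, so $\sum_{j=0}^mN_j\ge K$.

If $N_0>(1-\eta)K$, the load is always at least $N_0\gamma/K>z$, so $\tau>z$.

Otherwise, some $j\ge1$ has $N_j\ge\eta2^{-j}K$. Let $Y$ count those of these $N_j$ devices with $T_k^{(j-1)}>z$. It is binomial, with mean denoted by $\nu$. We have $zh_{j-1}\le(1-\eta)h_j$ and $e^{\eta h_j}\ge\gamma^{3\gamma^{j-1}}\ge\gamma^{3j}$. By (13),

$$\nu\ge\eta2^{-j}e^{\eta h_j}\,Ke^{-h_j}\ge\frac3\gamma\Big(\frac{\gamma^3}2\Big)^jKe^{-h_j}\ge2\gamma Ke^{-h_j}\ge2\gamma.$$

Chebyshev's inequality gives $\mathbb P(Y<\nu/2)\le4/\nu\le2/\gamma$.

Suppose $Y\ge\nu/2$. To finish by time $z$, each counted device must use a point of index at least $j+1$. If $j=m$, no such point exists. If $j<m$, the load is then at least $Ye^{h_j}/K\ge\gamma>z$. So $\tau>z$ on this event, even for a clairvoyant policy. In all cases,

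$$V_{m,\delta}\ge(\gamma-3)(1-2/\gamma)\ge\gamma-5.\tag{15}$$

*5) Rare switching is slow.* Take $n=1$, allow any menu size, and suppose $\delta\le\gamma^{-\gamma}$. Keep $\eta$ and $z$ as above.

If more than $(1-\eta)K$ devices have the shallow default, the expected load is at least $(1-\delta)z\ge\gamma-5$.

Otherwise, $N\ge\eta K$ devices have the deep default. Let $Y$ count those with $T_k^{(0)}>z$, and let $S$ count those that switch. By (13) and $K\ge\gamma^\gamma$,

$$\nu=\mathbb EY\ge N\gamma^{3-\gamma}\ge3\gamma^2,\qquad \mathbb ES\le\delta N\le\nu/\gamma^3.$$

Finishing by time $z$ requires $S\ge Y$. The Chebyshev and Markov inequalities give

$$\mathbb P(\tau\le z)\le\mathbb P(Y<\nu/2)+\mathbb P(S\ge\nu/2)\le\frac4\nu+\frac2{\gamma^3}\le\frac2\gamma.$$

So (15) holds again.

*6) Completing the proof.* Let $\gamma=\Gamma\ge8$. If the first term attains the maximum in (8), use $I(\gamma,m)$ and step 4. Otherwise use $I(\gamma,1)$ and step 5. Dividing (15) by (14) yields

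$$G\ge\frac{\Gamma-5}{1+(\kappa+3+\ln\ln\Gamma)/\ln\Gamma},$$

which is the required lower bound. ∎

### F. Proof of Theorem 4

If $T$ is distributed as a positive multiple of $X$ and $\mathbb P(T>u)\le1/2$, then (9) gives

$$\mathbb E(T-u)^+\le Au\,\mathbb P(T>u).\tag{16}$$

Note also that $n_j>\gamma n_{j-1}$, because $U$ is increasing.

*1) Upper bound.* Take $p=1/2$ and $t=2\,\mathrm{OPT}$. Run Algorithm 1 with $s=\gamma$ and the menus $\ell_{k,j}=\ell_k(\gamma n_{j-1})$. If $\ell_{k,j}>f_k$, Lemma 1(b) and the definition of $n_j$ give

$$\mathbb P(T_{k,\ell_{k,j}}>\gamma t)\le\mathbb P\big(X>\gamma U(\gamma n_{j-1})\big)=1/n_j.$$

As in Appendix D, the expected load is at most

$$\sum_k\mu_k\Big(\gamma+\sum_{j=1}^{m-1}\frac{\gamma n_j}{n_j}\Big)=m\gamma\sum_k\mu_k\le4m\gamma t.$$

By (4), the probabilities $\mathbb P(T_{k,f_k}>t)$ are each at most $1/2$ and sum to at most $\ln2$. Applying (16) to the decomposition of $\sigma$ in Appendix D gives $\mathbb E\sigma\le\gamma t+At+A\gamma tK/n_m$. Since $n_m=K$, we conclude that $V_{m,1}\le2(1+2A+4m)\gamma\,\mathrm{OPT}$.

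*2) Lower bound.* Use $m+1$ points, indexed from the deepest, and independent copies $X_k$ of $X$. Set

$$T_k^{(j)}=\frac{X_k}{U(\gamma n_j)},\qquad d^{(0)}=\frac1K,\qquad d^{(j)}=\frac{\gamma n_{j-1}}K\quad(1\le j\le m).$$

Then $\mathbb P(T_k^{(j)}>1)=1/(\gamma n_j)$. Let every device upload its deepest completed output at time $\max\{1,\max_kT_k^{(m)}\}$. This time has mean at most $1+A$ by (16), and the expected load is at most $1+m$. Thus $\mathrm{OPT}\le2+A+m$.

For any menus of size at most $m$, some point $j$ is omitted by at least $K/(m+1)$ devices. If $j=0$, the load is at least $\gamma/(m+1)$.

If $j\ge1$, let $Y$ count those of these devices with $T_k^{(j-1)}>\gamma$. Each is counted with probability $1/n_j$, so

$$\nu=\mathbb EY\ge\frac K{(m+1)n_j}\ge\frac1{m+1}.$$

Since $\mathbb EY^2\le\nu+\nu^2$, the Paley–Zygmund inequality gives

$$\mathbb P(Y>\nu/2)\ge\frac{\nu^2}{4\,\mathbb EY^2}\ge\frac1{4(m+2)}.$$

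On this event, either $\tau>\gamma$, or $j<m$ and the load is at least $Y\gamma n_j/K\ge\gamma/(2(m+1))$. In all cases, $V_{m,1}\ge\gamma/(8(m+1)(m+2))$. ∎
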